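\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\omegab}{\boldsymbol\omega}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}

\title{Dimension-Free Bandwidth Comparison for Cauchy Random Features}
\author{Claude}
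\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature models for operator learning act on vectors of point values, so their input dimension $d$ grows with the mesh. For tensor-product Cauchy features, multiplying the scale parameter $\gamma$ by $\beta\ge1$ can change the squared native norm by a factor of order $\beta^d$. We show that on any $m$ points the dimension can be replaced by $\log_2m$: the kernel matrices satisfy $\Kb_{\beta\gamma}\preceq\max(2,\beta)^{\log_2m}\,\Kb_\gamma$. No separation is assumed, and the constant is exact when $\beta\geq2$ and $m$ is a power of two. For features whose native space is the mixed Sobolev space $H^p_{\rm mix}$, we prove that a dimension-free comparison with a constant polynomial in $m$ holds if and only if $p<3/2$. As applications, we find the order of the logarithm of the smallest eigenvalue for separated data in the worst case over all dimensions, and we prove concentration of the Cauchy feature matrix at arbitrarily small scales.
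\end{abstract}

\section{Introduction}

The aim of operator learning is to approximate a map between function spaces, such as the solution operator of a PDE, from input--output pairs. Kernel methods \cite{Batlle} and random feature methods \cite{RR,NS} do this by solving a linear system, so their stability is governed by the spectrum of a matrix. The input dimension $d$ is the number of mesh points, and useful estimates should not depend on it.

Liao, Needell and Schaeffer \cite{LNS} proposed random Fourier features drawn from the tensor-product Cauchy distribution with scale $\gamma$. The corresponding kernel is $\exp(-\gamma\|\xb-\yb\|_1)$, and its native space is $H^1_{\rm mix}$. The scale enters their analysis twice. First, passing from the Sobolev norm to the native norm costs a factor $\max(\pi/\gamma,\pi\gamma)^d$. Second, their concentration theorem for $m$ points with separation $\Delta$ is free of $d$, but requires $\gamma\Delta\geq\log(m/\eta)$, which makes the kernel matrix nearly the identity. Their experiments use far smaller scales. In the third advection problem, for example, the inputs are sign vectors in $\R^{200}$ and $\gamma=10^{-6}$. This leads to the question studied here: \emph{how much can the kernel matrix of $m$ points change with $\gamma$ when the dimension is arbitrary?}

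Two kinds of stability estimates are available for such matrices. Fourier methods apply at every scale, but their constants depend on $d$ \cite{NW,Schaback,DI}. The closest result of this kind is due to Wenzel and Iske \cite{WI}, who compare the matrices of two kernels of different smoothness, with constants depending on $d$ and on the separation. Arguments by diagonal dominance are free of $d$, but need a large scale \cite{CSW,LNS}. We are not aware of an earlier comparison that depends only on the number of points.

Several of our tools come from other areas. The representation of the Laplace kernel by random partitions goes back to random binning \cite{RR} and the Mondrian kernel \cite{Mondrian}. Induction on coordinates, with a gain from the smaller part of a split, is classical for edge isoperimetry in the cube \cite{Hart} and is also used in population recovery \cite{WY}. In that subject, Lovett and Zhang \cite{LZ} and De, Saks and Tang \cite{DST} proved that bit-flip noise shrinks the $\ell_1$ norm of an $m$-sparse function by at most $m^{O(\log\log m)}$ and $m^{O(1)}$, respectively, at a fixed noise rate. Those results are close in spirit to our bound on the Boolean cube. They concern a different norm and do not identify the exponent.

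We obtain three results.
\begin{itemize}
\item {\bf Exact Bandwidth Comparison.} For Cauchy features, $\Kb_{\beta\gamma}\preceq\max(2,\beta)^{\log_2m}\Kb_\gamma$ on any $m$ points in any dimension (Theorem \ref{thm:cauchy}). In particular, doubling the scale costs at most a factor $m$. Hamming cubes are extremal for $\beta\ge2$.
\item {\bf A Threshold in the Sobolev Smoothness.} Other heavy-tailed features are suggested as future work in \cite{LNS}. We show that a dimension-free polynomial comparison holds for power tails of every index $\alpha<2$, that is, for $H^p_{\rm mix}$ with $p<3/2$. For $p\geq3/2$, and for Gaussian features, the constant is at least exponential in $m$ (Theorem \ref{thm:tails}).
\item {\bf Conditioning at Small Scales.} For Euclidean separation with $t=\gamma\Delta\le1$, the smallest eigenvalue of the Cauchy kernel matrix is $m^{-\Theta(\log(2/t)+\log\log m)}$ in the worst case over all dimensions (Theorem \ref{thm:eig}). This gives a concentration theorem without the large-scale condition of \cite{LNS} (Theorem \ref{thm:features}).
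\end{itemize}
Section \ref{sec:problem} formulates the question, Section \ref{sec:comparison} proves the comparison theorems, and Section \ref{sec:conditioning} applies them to random feature matrices and operator learning.

{\bf Notations.} For Hermitian matrices, $\Ab\preceq\Bb$ means that $\Bb-\Ab$ is positive semidefinite, and $\lambda_{\min}$ is the smallest eigenvalue. We write $[m]=\{1,\dots,m\}$, and $\log$ is the natural logarithm. The relation $\asymp$ means equality up to constant factors. The value of $C$ may change between lines, but never depends on $d$, $m$ or $\gamma$.

\section{Problem Statement}\label{sec:problem}

Let $\rho$ be an even probability density on $\R$, with characteristic function $k(s)=\int e^{i\omega s}\rho(\omega)\,d\omega$. Draw independent weights $\omegab_1,\dots,\omegab_N\in\R^d$ whose coordinates are independent with density $\gamma^{-1}\rho(\cdot/\gamma)$. For points $\xb_1,\dots,\xb_m\in\R^d$, the feature matrix has entries $\Ab_{j,l}=\exp(i\langle\omegab_l,\xb_j\rangle)$, and the kernel matrix is
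\[
\Kb_\gamma=\frac1N\,\E[\Ab\Ab^*],\qquad (\Kb_\gamma)_{j,l}=\prod_{\nu=1}^dk\big(\gamma(x_{j,\nu}-x_{l,\nu})\big).
\]
Let $\Fc_\gamma$ be the reproducing kernel Hilbert space (native space) of this kernel, with norm $\|\cdot\|_{\Fc_\gamma}$. Cauchy features correspond to $\rho(\omega)=1/(\pi(1+\omega^2))$ and $k(s)=e^{-|s|}$. They are the case $\alpha=1$ of the following class.

\begin{assumption}\label{ass:tail}
There are $\alpha>0$ and $B\geq1$ such that, for all $\omega\in\R$,
\[
B^{-1}(1+|\omega|)^{-1-\alpha}\le\rho(\omega)\le B(1+|\omega|)^{-1-\alpha}.
\]
\end{assumption}

Under Assumption \ref{ass:tail}, $\Fc_\gamma=H^p_{\rm mix}(\R^d)$ with $p=(1+\alpha)/2$, and the constants in the norm equivalence are exponential in $d$. The class contains the Student distributions, whose kernels are products of Mat\'ern kernels, and the non-Gaussian symmetric stable distributions.

\begin{problem}
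Determine the smallest constant $C_\rho(m,\beta)$ such that $\Kb_{\beta\gamma}\preceq C_\rho(m,\beta)\,\Kb_\gamma$ for every $d$, every $\gamma>0$, and every set of at most $m$ points in $\R^d$.
\end{problem}

For Cauchy features and $\beta\ge1$, comparing the densities gives $\Kb_{\beta\gamma}\preceq\beta^d\Kb_\gamma$. This does not even show that $C_\rho(m,\beta)$ is finite. Nor can one avoid the problem by taking $\gamma$ large. If $\gamma\Delta\geq\log(m/\eta)$ with $\eta<1$, the off-diagonal row sums of $\Kb_\gamma$ are at most $\eta$. The kernel interpolant of data $\yb$ is then at most $\eta(1-\eta)^{-1}\|\yb\|_\infty$ in absolute value at every point whose distance from the data is at least $\Delta$.

\section{Comparison of Kernel Matrices}\label{sec:comparison}

Both upper bounds in this section follow from a condition on one coordinate that passes to products.

\subsection{Set-up and Notations}

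Let $k$ and $k'$ be real positive semidefinite kernels on a set $S$. For a finitely supported function $b:S\to\R$, we write
\[
Q(b)=\sum_{s,s'}b(s)b(s')k(s,s'),\qquad Q'(b)=\sum_{s,s'}b(s)b(s')k'(s,s').
\]

\begin{definition}[{\bf Admissible Pair}]\label{def:adm}
Let $c\geq0$. The pair $(k,k')$ is \emph{$c$-admissible} if the following holds for every probability measure $\sigma$ with finite support $T\subset S$. There are finitely many nonempty sets $A_\nu\subset T$ and positive semidefinite quadratic forms $Q_\nu$ on $\R^T$, with $Q_\nu(b)$ depending only on $b|_{A_\nu}$, such that on $\R^T$
\begin{equation}\label{eq:adm}
Q=\sum_\nu Q_\nu\qquad\mbox{and}\qquad Q'\le\sum_\nu\sigma(A_\nu)^{-c}\,Q_\nu.
\end{equation}
\end{definition}

A form that involves all of $T$ receives the weight $1$, and a form that involves only part of $T$ receives a larger weight. The weight $1$ is what prevents a loss at every coordinate.

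\subsection{Main Results}

\begin{theorem}[{\bf Bandwidth Comparison for Cauchy Features}]\label{thm:cauchy}
Let $\rho$ be the Cauchy density. For any $m$ points in any dimension and all $\beta,\gamma>0$,
\begin{equation}\label{eq:main}
\Kb_{\beta\gamma}\preceq\max(2,\beta)^{\log_2m}\,\Kb_\gamma.
\end{equation}
If $\beta\geq2$ and $m$ is a power of two, then $C_\rho(m,\beta)=\beta^{\log_2m}$. For all $\beta>0$ and $m\geq2$,
\begin{equation}\label{eq:star}
C_\rho(m,\beta)\geq\tfrac13(1-2^{1-\beta})^2(m-1).
\end{equation}
\end{theorem}

\begin{remark}
The theorem determines the growth exponent. For every fixed $\beta\neq1$,
\[
\lim_{m\to\infty}\frac{\log C_\rho(m,\beta)}{\log m}=\max(1,\log_2\beta).
\]
In particular, the bound $\beta^{\log_2m}$ is false for $1<\beta<2$ and large $m$.
\end{remark}

\begin{theorem}[{\bf Threshold in the Tail Index}]\label{thm:tails}
Let $\rho$ be an even probability density.
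\begin{enumerate}
\item[(a)] Suppose that Assumption \ref{ass:tail} holds with $\alpha<2$. There is $C=C(\alpha,B)$ with the following property. If $\rho'\le\Lambda\rho$ is another even probability density, with kernel matrix $\Kb'_\gamma$, then on any $m$ points in any dimension
\[
\Kb'_\gamma\preceq(C\Lambda)^{\log_2m}\,\Kb_\gamma.
\]
In particular, $C_\rho(m,\beta)\le(CB^2\beta^\alpha)^{\log_2m}$ for $\beta\geq1$.
\item[(b)] Suppose that Assumption \ref{ass:tail} holds with $\alpha\geq2$, or that $\rho$ has finite variance. Then $C_\rho(m,\beta)\geq\beta^{2(m-1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\beta=2$, the optimal constant is thus $m$ for Cauchy features when $m$ is a power of two. It is polynomial in $m$ for $H^p_{\rm mix}$ with $1/2<p<3/2$, and it is at least $4^{m-1}$ for $p\geq3/2$. Part (a) also compares different feature distributions. For instance, $\rho'$ may be Gaussian and $\rho$ Cauchy.
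\end{remark}

\subsection{Tensorization Bound}

\begin{lemma}\label{lem:tensor}
Let $(k,k')$ be $c$-admissible. If $\Kb$ and $\Kb'$ are the matrices of the product kernels $k^{\otimes d}$ and $k'^{\otimes d}$ on at most $m$ points of $S^d$, not necessarily distinct, then $\Kb'\preceq m^c\Kb$.
\end{lemma}

\begin{proof}
Let $\mathcal Q_d$ and $\mathcal Q_d'$ be the quadratic forms of the product kernels. After adding the coefficients of repeated points, it suffices to prove $\mathcal Q'_d(a)\le m^c\mathcal Q_d(a)$ for every $a:S^d\to\R$ with at most $m$ nonzero values. We use induction on $d$, for all $m$ at once. For $d=0$ the two forms agree.

Let $d\ge1$ and $a\neq0$. Let $\sigma$ be the distribution of the last coordinate of a uniformly random point of the support of $a$. Take the forms in \eqref{eq:adm} and write each as a sum of squares,
\[
Q_\nu(b)=\sum_{\phi\in\Phi_\nu}\Big(\sum_s\phi(s)b(s)\Big)^2,
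\]
where every $\phi\in\Phi_\nu$ vanishes outside $A_\nu$. For $\phi\in\Phi_\nu$, the function $a^\phi(\xb)=\sum_s\phi(s)a(\xb,s)$ on $S^{d-1}$ has at most $m\sigma(A_\nu)$ nonzero values. By the induction hypothesis,
\[
m^c\mathcal Q_d(a)=m^c\sum_\nu\sum_{\phi\in\Phi_\nu}\mathcal Q_{d-1}(a^\phi)\geq\sum_\nu\sigma(A_\nu)^{-c}\sum_{\phi\in\Phi_\nu}\mathcal Q'_{d-1}(a^\phi).
\]
The right side is the value at $a$ of the tensor product of $\mathcal Q'_{d-1}$ and $\sum_\nu\sigma(A_\nu)^{-c}Q_\nu$. Taking the tensor product with a positive semidefinite form preserves order, so by \eqref{eq:adm} this value is at least $\mathcal Q_d'(a)$.
\end{proof}

\subsection{Bound for Cauchy Features}

Theorem \ref{thm:cauchy} rests on an inequality for two points and a representation of the kernel by random cuts.

\begin{lemma}\label{lem:two}
Let $S=\{0,1\}$, $0<\mu\le1$ and $c=\max(1,\log_2(1/\mu))$. The kernels
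\[
k=\begin{pmatrix}1&1-\mu\\1-\mu&1\end{pmatrix},\qquad k'=\begin{pmatrix}1&0\\0&1\end{pmatrix}
\]
form a $c$-admissible pair.
\end{lemma}

\begin{proof}
If $\sigma$ is a point mass, then $Q=Q'$ on its support. Otherwise let $\sigma_0,\sigma_1>0$ be its masses, and decompose
\[
Q(b)=(1-\mu)(b_0+b_1)^2+\mu b_0^2+\mu b_1^2.
\]
The inequality in \eqref{eq:adm} becomes
\[
\mu(\sigma_0^{-c}-1)b_0^2+2(1-\mu)b_0b_1+\mu(\sigma_1^{-c}-1)b_1^2\geq0.
\]
Since $\mu(2^c-1)\geq1-\mu$, it is enough to show that $(\sigma_0^{-c}-1)(\sigma_1^{-c}-1)\geq(2^c-1)^2$. Put $w=\sigma_1/\sigma_0$, so that $\sigma_0^{-1}=1+w$ and $\sigma_1^{-1}=1+1/w$. We have $c\ge1$ and $(1+uw)(1+u/w)\geq(1+u)^2$ for $u\geq0$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
(\sigma_0^{-c}-1)(\sigma_1^{-c}-1)&=c^2\int_0^1(1+uw)^{c-1}du\int_0^1(1+u/w)^{c-1}du\\
&\geq\Big(c\int_0^1(1+u)^{c-1}du\Big)^2=(2^c-1)^2.\qedhere
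\end{align*}
\end{proof}

A \emph{cut} is a hyperplane $\{x_\nu=z\}$ that contains no data point. For a finite set $Z$ of cuts, let $\Bb_Z$ be the matrix whose $(j,l)$ entry is $0$ if some cut in $Z$ separates $\xb_j$ from $\xb_l$, and $1$ otherwise. Let $\Pi_\gamma$ be the set of cuts given by independent Poisson processes of rate $\gamma$ on the $d$ axes, restricted to a box containing the data. The number of cuts between $\xb_j$ and $\xb_l$ is Poisson with mean $\gamma\|\xb_j-\xb_l\|_1$. Hence, for Cauchy features,
\begin{equation}\label{eq:poisson}
\Kb_\gamma=\E\,\Bb_{\Pi_\gamma}.
\end{equation}

\begin{lemma}\label{lem:cuts}
Consider at most $m$ points and a finite set $Z$ of cuts.
\begin{enumerate}
\item[(i)] If $Z'\subset Z$, then $\Bb_{Z'}\preceq m\Bb_Z$.
\item[(ii)] If $Z'$ contains each cut of $Z$ independently with probability $\mu$, then
\[
\E\,\Bb_{Z'}\succeq\min(\mu,1/2)^{\log_2m}\,\Bb_Z.
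\]
\end{enumerate}
\end{lemma}

\begin{proof}
The cuts partition the data into cells, and $a^\top\Bb_Za=\sum_{\text{cells }V}\big(\sum_{j\in V}a_j\big)^2$. Each cell of $Z'$ is a union of at most $m$ cells of $Z$, so (i) follows from the Cauchy--Schwarz inequality.

For (ii), map each point to $\{0,1\}^Z$ by recording its side of each cut. Then $\E\,\Bb_{Z'}$ and $\Bb_Z$ are the matrices of the products of the kernels $k$ and $k'$ in Lemma \ref{lem:two}. Apply Lemma \ref{lem:tensor}, noting that $m^{-c}=\min(\mu,1/2)^{\log_2m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cauchy}]
If $\beta\geq1$, we obtain $\Pi_\gamma$ by keeping each cut of $\Pi_{\beta\gamma}$ with probability $1/\beta$. Apply Lemma \ref{lem:cuts}(ii) conditionally on $\Pi_{\beta\gamma}$, and use \eqref{eq:poisson}. If $\beta<1$, couple the processes so that $\Pi_{\beta\gamma}\subset\Pi_\gamma$, and apply Lemma \ref{lem:cuts}(i). This proves \eqref{eq:main}.

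On the cube $\{0,h\}^n$, the matrix $\Kb_\gamma$ is a Kronecker power of a $2\times2$ matrix. Its eigenvectors are the Walsh characters, and a character of degree $i$ has eigenvalue
\begin{equation}\label{eq:walsh}
(1+e^{-\gamma h})^{n-i}(1-e^{-\gamma h})^i.
\end{equation}
For $i=n$, the ratio of the eigenvalues at scales $\beta\gamma$ and $\gamma$ tends to $\beta^n$ as $h\to0$. Thus $C_\rho(2^n,\beta)\geq\beta^n$.

For \eqref{eq:star}, let $n=m-1$ and $e^{-\gamma h}=1/2$. Place the coefficient $1$ at the origin of $\R^n$, and the coefficient $-2/n$ at $h$ times each coordinate vector. At scale $\beta\gamma$ the quadratic form equals
\[
(1-2y)^2+4(1-y^2)/n,\qquad y=2^{-\beta}.
\]
This is $3/n$ at scale $\gamma$, and at least $(1-2^{1-\beta})^2$ at scale $\beta\gamma$.
\end{proof}

\subsection{Bound for General Heavy Tails}

For a general density we replace cuts by smooth cutoffs, which we place around a median of $\sigma$. Until the end of Lemma \ref{lem:adm}, we work under the hypotheses of Theorem \ref{thm:tails}(a). Note that $\Lambda\geq1$.

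Let $k'$ be the characteristic function of $\rho'$, and put $g=k'-k$. Let $\Hc$ be the real native space of the kernel $k(s-s')$ on $\R$. For $u(s)=\int\hat u(\omega)e^{i\omega s}d\omega$, its norm is $\|u\|^2=\int|\hat u|^2/\rho$, which is equivalent to the norm of $H^p(\R)$ with $p=(1+\alpha)/2$. We have $\|k\|=1$, $g(0)=0$ and $|\hat g|\le\Lambda\rho$.

Fix a smooth $\chi\geq0$ supported in $[1/2,2]$ with $\sum_{i\in\mathbb Z}\chi(2^{-i}s)=1$ for $s>0$. Fix also a smooth $\tilde\chi$ supported in $[1/4,4]$ that equals $1$ on $[1/2,2]$. An index $j=(\pm,i)$ consists of a sign and an integer $i\le0$, and has length $\ell_j=2^i$.
\begin{itemize}
\item For $i<0$, let $\chi_j(s)=\chi(\pm s/\ell_j)$ and $\tilde\chi_j(s)=\tilde\chi(\pm s/\ell_j)$.
\item For $i=0$, let $\chi_j(s)=\sum_{i'\geq0}\chi(\pm2^{-i'}s)$. Let $\tilde\chi_j$ be a smooth function that equals $0$ for $\pm s\le1/4$ and $1$ for $\pm s\geq1/2$.
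\end{itemize}
Then $\sum_j\chi_j=1$ on $\R\setminus\{0\}$, with at most two nonzero terms at each point. Each $\tilde\chi_j$ is supported in one of the open half-lines, and equals $1$ wherever $\chi_j\neq0$.

The first estimate below is a form of the classical Hardy inequality for $1/2<p<3/2$. We prove it together with the other two.

\begin{lemma}\label{lem:local}
There is $C_1=C_1(\alpha,B)\geq1$ such that, for all $j$ and all $u\in\Hc$ with $u(0)=0$,
\[
\|\chi_ju\|\le C_1\|u\|,\qquad\|\chi_jg\|\le C_1\Lambda\ell_j^{\alpha/2},\qquad\|\tilde\chi_jk\|+\|(1-\tilde\chi_j)k\|\le C_1\ell_j^{-\alpha/2}.
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell_j$. If $\ell=1$, the bounds hold because $\|k\|=1$, $\|g\|\le\Lambda$, and smooth functions with bounded derivatives are multipliers on $H^p$.

Let $\ell<1$, and let $\theta$ be one of $\chi(\pm\,\cdot)$ and $\tilde\chi(\pm\,\cdot)$. Since $1+|\omega|\le\ell^{-1}(1+\ell|\omega|)$ and $2p-1=\alpha$, a change of variables gives
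\begin{equation}\label{eq:rescale}
\|w\|\le C\ell^{-\alpha/2}\|w(\ell\,\cdot)\|_{H^p}\qquad\mbox{for all }w\in\Hc.
\end{equation}
Split $v\in\Hc$ as $v_0+v_1$, according to the frequencies $|\omega|\le1/\ell$ and $|\omega|>1/\ell$. On the second range $1+\ell|\omega|\le2\ell|\omega|$, so
\[
\|v_1(\ell\,\cdot)\|_{H^p}\le C\ell^{\alpha/2}\|v_1\|.
\]
By the Sobolev embedding, $|v_1(0)|$ satisfies the same bound. Next,
\[
v_0(\ell s)-v_0(0)=\int_{|\omega|\le1/\ell}\hat v(\omega)(e^{i\ell\omega s}-1)\,d\omega.
\]
On $[-4,4]$, this function and its first two derivatives are bounded by $C\int_{|\omega|\le1/\ell}|\ell\omega|^r|\hat v|$ with $r=1$. If $v$ is even, the exponential can be replaced by a cosine, and we may take $r=2$. We multiply both parts by $\theta$, use $p<2$, and apply \eqref{eq:rescale} to obtain
\begin{equation}\label{eq:local}
\big\|\theta(\cdot/\ell)\,(v-v(0))\big\|\le C\|v_1\|+C\ell^{\,r-\alpha/2}\int_{|\omega|\le1/\ell}|\omega|^r|\hat v(\omega)|\,d\omega.
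\end{equation}
Assumption \ref{ass:tail} and $\alpha<2$ give
\[
\int_{|\omega|>1/\ell}\rho\le C\ell^\alpha,\qquad\int_{|\omega|\le1/\ell}\omega^2\rho\le C\ell^{\alpha-2}.
\]
With $r=1$, the Cauchy--Schwarz inequality now bounds \eqref{eq:local} by $C\|v\|$. This proves the first estimate. With $v=g$ and $r=2$, the inequality $|\hat g|\le\Lambda\rho$ bounds both terms of \eqref{eq:local} by $C\Lambda\ell^{\alpha/2}$. This proves the second. For the third, write $\tilde\chi_jk=\tilde\chi_j(k-k(0))+\tilde\chi_j$. The first term has norm at most $C$ by \eqref{eq:local}, and the second has norm at most $C\ell^{-\alpha/2}$ by \eqref{eq:rescale}. Finally, $\|(1-\tilde\chi_j)k\|\le1+\|\tilde\chi_jk\|$.
\end{proof}

\begin{lemma}\label{lem:adm}
The kernels $k(s-s')$ and $k'(s-s')$ form a $c$-admissible pair with $2^c=128\,C_1^2\Lambda$.
\end{lemma}

\begin{proof}
Let $\sigma$ have finite support $T$. After a translation, both open half-lines have mass at most $1/2$. For finitely supported $b$, write $b[u]=\sum_sb(s)u(s)$, so that $Q(b)=\sup_{\|u\|\le1}b[u]^2$.

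\emph{Step 1: removing the median.} Put $b^\circ=b-b[k]\delta_0$. The map $u\mapsto u-u(0)k$ is the orthogonal projection onto the functions vanishing at $0$. Therefore
\[
Q^\circ(b):=Q(b^\circ)=\sup\{b[u]^2:\ \|u\|\le1,\ u(0)=0\}.
\]
The form $Q'-Q$ has kernel $g(s-s')$. Expand it at $b=b^\circ+b[k]\delta_0$, and use $g(0)=0$ and $Q'\le\Lambda Q$. This gives
\begin{equation}\label{eq:diff}
Q'(b)-Q(b)\le\Lambda Q^\circ(b)+2\,b[k]\,b[g].
\end{equation}

\emph{Step 2: localization.} Let $\tau_j=\sigma(\chi_j\neq0)$, and keep only the finitely many indices with $\tau_j>0$. Then $\tau_j\le1/2$ and $\sum_j\tau_j\le2$. Define quadratic forms on $\R^T$ by
\begin{align*}
P_j(b)&=Q^\circ(\chi_jb),& F_j(b)&=\Lambda^{-2}\ell_j^{-\alpha}\,b[\chi_jg]^2,\\
G_j(b)&=\ell_j^{\alpha}\,b[\tilde\chi_jk]^2,& H_j(b)&=\ell_j^{\alpha}\,b[(1-\tilde\chi_j)k]^2.
\end{align*}
By Lemma \ref{lem:local}, each of them is at most $C_1^2Q$. The forms $P_j$ and $F_j$ depend only on the values of $b$ on a set of mass $\tau_j$. The form $G_j$ involves one half-line, and $H_j$ involves only $\{\chi_j=0\}$. So each of these two involves a set of mass at most $1-\tau_j$.

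The seminorm $\sqrt{Q^\circ}$ vanishes at $\delta_0$, so $\sqrt{Q^\circ}\le\sum_j\sqrt{P_j}$. By the Cauchy--Schwarz inequality, $Q^\circ\le2\sum_jP_j/\tau_j$. Moreover, $b[g]=\sum_jb[\chi_jg]$, and $|b[k]|\le\ell_j^{-\alpha/2}(\sqrt{G_j}+\sqrt{H_j})$ for every $j$. Thus \eqref{eq:diff} yields
\begin{equation}\label{eq:need}
Q'-Q\le2\Lambda\sum_j\Big(\frac{P_j}{\tau_j}+\sqrt{F_j}\big(\sqrt{G_j}+\sqrt{H_j}\big)\Big).
\end{equation}

\emph{Step 3: the decomposition.} Let $\varepsilon=1/(8C_1^2)$. The form
\[
R=Q-\varepsilon\sum_j\tau_j(P_j+F_j+G_j+H_j)
\]
is positive semidefinite. In Definition \ref{def:adm} we use $R$, with the set $T$, together with the nonzero forms subtracted here. For this decomposition,
\begin{equation}\label{eq:have}
\sum_\nu\sigma(A_\nu)^{-c}Q_\nu-Q\geq\sum_j\big(x_j(P_j+F_j)+y_j(G_j+H_j)\big),
\end{equation}
where $x_j=\varepsilon\tau_j(\tau_j^{-c}-1)$ and $y_j=\varepsilon\tau_j((1-\tau_j)^{-c}-1)$. Our choice of $c$ gives $c\geq3$ and $\varepsilon2^{c-3}=2\Lambda$. Since $z^{-c}-1\geq(1-z)z^{-c}$ for $0<z<1$, we obtain
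\[
x_j\tau_j\geq\varepsilon(1-\tau_j)\tau_j^{2-c}\geq2\Lambda,\qquad x_jy_j\geq\varepsilon^2\big(\tau_j(1-\tau_j)\big)^{3-c}\geq4\Lambda^2.
\]
The first inequality gives $x_jP_j\geq2\Lambda P_j/\tau_j$. The second gives
\[
x_jF_j+y_j(G_j+H_j)\geq4\Lambda\sqrt{F_j(G_j+H_j)}\geq2\Lambda\sqrt{F_j}\big(\sqrt{G_j}+\sqrt{H_j}\big).
\]
Hence the right side of \eqref{eq:have} dominates that of \eqref{eq:need}, which proves \eqref{eq:adm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
By rescaling the points we may take $\gamma=1$. Part (a) follows from Lemmas \ref{lem:tensor} and \ref{lem:adm}, since $m^c=(2^c)^{\log_2m}$. For its last assertion, use $\beta^{-1}\rho(\omega/\beta)\le B^2\beta^\alpha\rho(\omega)$ for $\beta\geq1$.

For (b), we first claim that for every fixed $y>0$,
\begin{equation}\label{eq:clt}
\frac{1-k(ys)}{1-k(s)}\to y^2\qquad\mbox{as }s\downarrow0.
\end{equation}
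If $\rho$ has finite variance, which includes $\alpha>2$, this is Taylor's theorem. If $\alpha=2$, let $V(z)=\int_{|\omega|\le z}\omega^2\rho$. Splitting the integral at $|\omega|=1/s$ gives $1-k(s)=s^2V(1/s)/2+O(s^2)$. Since $V(z)\to\infty$ and $V(z/y)-V(z)$ stays bounded, \eqref{eq:clt} follows.

Fix $\epsilon>0$, and choose $s_d\downarrow0$ with $d(1-k(s_d))\to\epsilon^2/2$. Take the points $\xb_j=js_d(1,\dots,1)\in\R^d$ for $0\le j\le m-1$. By \eqref{eq:clt}, the entries of $\Kb_\beta$ tend to $\exp(-\beta^2\epsilon^2(j-l)^2/2)$ as $d\to\infty$. For $a_j=(-1)^j\binom{m-1}{j}$ and a standard normal variable $\xi$, it follows that
\[
\lim_{d\to\infty}\frac{a^\top\Kb_\beta a}{a^\top\Kb_1a}=\frac{\E|1-e^{i\beta\epsilon\xi}|^{2(m-1)}}{\E|1-e^{i\epsilon\xi}|^{2(m-1)}}.
\]
As $\epsilon\to0$, the right side tends to $\beta^{2(m-1)}$.
\end{proof}

\section{Stability Analysis for Random Feature Operator Learning}\label{sec:conditioning}

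We now return to Cauchy features. Throughout this section, $m\geq2$, $L=\log_2m$ and $1\le q\le\infty$.

\begin{assumption}\label{ass:sep}
There is $t\in(0,1]$ such that $\gamma\|\xb_j-\xb_l\|_q\geq t$ for all $j\neq l$.
\end{assumption}

The separation condition in \cite{LNS} is the case $q=2$. Let $s_q(m,t)$ be the infimum of $\lambda_{\min}(\Kb_\gamma)$ over all dimensions and all sets of at most $m$ points that satisfy Assumption \ref{ass:sep}.

\subsection{Smallest Eigenvalue Bound}

\begin{theorem}[{\bf Dimension-Free Conditioning}]\label{thm:eig}
Let $n=\lfloor L\rfloor$. For every $\theta\in(0,1/2)$ there is a constant $C_\theta$ such that
\begin{equation}\label{eq:eig}
\Big(\frac{t}{11L^{1/q}}\Big)^{L}\le s_q(m,t)\le\min\Big\{(1-e^{-t})^n,\ \Big(\frac{C_\theta\,t}{n^{1/q}}\Big)^{\theta n}\Big\}.
\end{equation}
Consequently, with absolute constants,
\[
\log\frac1{s_q(m,t)}\asymp\log m\cdot\log\frac{2L^{1/q}}{t}.
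\]
If the points are distinct elements of the lattice $(t/\gamma)\mathbb Z^d$ and $t\le\log2$, then $\lambda_{\min}(\Kb_\gamma)\geq(1-e^{-t})^L$, with equality for cubes of side $t/\gamma$.
\end{theorem}

\begin{remark}
Since $1\le\lambda_{\max}(\Kb_\gamma)\le m$, the theorem also describes the worst condition number. At fixed $t$, it is polynomial in $m$ under $\ell_\infty$ separation and $m^{\Theta(\log\log m)}$ under Euclidean separation.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:eig}]
We may take $\gamma=1$.

\emph{Lower bound.} Divide each axis into intervals of length $h=t/(2L^{1/q})\le1/2$, keeping finitely many intervals that cover the data. Form $Z'\subset\Pi_1$ by choosing one cut uniformly from each interval that contains a cut of $\Pi_1$. The same distribution arises in two steps. First let $Z$ consist of one uniformly distributed cut in each interval, independently. Then keep each cut of $Z$ with probability $\mu=1-e^{-h}\in[3h/4,1/2]$. By \eqref{eq:poisson} and both parts of Lemma \ref{lem:cuts},
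\begin{equation}\label{eq:chain}
\Kb_1\succeq m^{-1}\,\E\,\Bb_{Z'}\succeq m^{-1}\mu^L\,\E\,\Bb_Z.
\end{equation}

Let $\vb$ be the difference of two data points. If $\|\vb\|_\infty\geq2h$, a whole interval lies between them, so $Z$ separates them almost surely. Otherwise $q<\infty$ and $t^q\le(2h)^{q-1}\|\vb\|_1$, which gives $\|\vb\|_1/h\geq2L$. The cuts of $Z$ separate the pair independently, with probabilities that sum to $\|\vb\|_1/h$. So the pair is left unseparated with probability at most $e^{-2L}\le m^{-2}$.

A union bound shows that $\Bb_Z=\Ib$ with probability at least $1/2$. Since $\Bb_Z\succeq0$ always, $\E\,\Bb_Z\succeq\Ib/2$. Using $2m\le4^L$ in \eqref{eq:chain}, we obtain $\lambda_{\min}(\Kb_1)\geq(3h/16)^L$. This implies the lower bound in \eqref{eq:eig}.

\emph{Upper bounds.} The first follows from \eqref{eq:walsh} on the cube $\{0,t\}^n$. For the second we compare the size of a packing with a number of moments, an idea used for Gaussian mixtures in \cite{RV}. Let $H$ be the binary entropy, and choose $\delta\in(0,1/2)$ with $H(\delta)+H(\theta)<1$. A Hamming ball of radius $zn$, with $z\le1/2$, has at most $2^{H(z)n}$ points. The greedy Gilbert--Varshamov construction therefore gives a set $X\subset\{0,1\}^n$ with pairwise Hamming distances above $\delta n$ and
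\[
|X|\geq2^{(1-H(\delta))n}>2^{H(\theta)n}.
\]
There are at most $2^{H(\theta)n}$ Walsh characters of degree at most $\theta n$, so some nonzero $a$ supported on $X$ is orthogonal to all of them. Scale the cube by $h=t/(\delta n)^{1/q}$, so that $X$ satisfies Assumption \ref{ass:sep}. By \eqref{eq:walsh},
\[
a^\top\Kb_1a\le2^n(1-e^{-h})^{\theta n}\|a\|_2^2\le2^nh^{\theta n}\|a\|_2^2.
\]
We can thus take $C_\theta=2^{1/\theta}/\delta$. The order of $\log(1/s_q)$ follows by using the second upper bound with $\theta=1/4$ when $L^{1/q}/t$ exceeds a large constant, and the first otherwise.

\emph{Lattices.} Let $Z$ consist of the cuts midway between consecutive lattice planes in a box containing the data. Then $\Bb_Z=\Ib$, and $\Kb_1=\E\,\Bb_{Z'}$ when each cut is kept with probability $1-e^{-t}\le1/2$. Lemma \ref{lem:cuts}(ii) gives the bound, and \eqref{eq:walsh} gives equality for cubes.
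\end{proof}

\subsection{Concentration of the Random Feature Matrix}

\begin{theorem}[{\bf Concentration at Small Scales}]\label{thm:features}
Let Assumption \ref{ass:sep} hold, let $\eta,\delta\in(0,1)$, and put $s=\big(t/(11L^{1/q})\big)^L$. If
\begin{equation}\label{eq:N}
N\geq3\eta^{-2}\,\frac ms\,\log\frac{2m}\delta,
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
(1-\eta)\Kb_\gamma\preceq\frac1N\Ab\Ab^*\preceq(1+\eta)\Kb_\gamma,
\end{equation}
and hence $\lambda_{\min}(\Ab\Ab^*/N)\geq(1-\eta)s$. Conversely, on the cube $\{0,t/\gamma\}^n$ with $m=2^n$, the event $\Ab\Ab^*/N\succeq\Kb_\gamma/2$ has probability at most $2\big(N(81t)^n\big)^{1/4}$.
\end{theorem}

\begin{remark}
Fix $\eta=\delta=1/2$ and let $m$ be a power of two. The worst-case number of features needed for \eqref{eq:conc} is then $m^{\log_2(1/t)}$, up to a factor $m^{O(1)}$ for $q=\infty$ and $m^{O(\log\log(2m))}$ for $q<\infty$.
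\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:features}]
The first part uses the standard whitening argument for spectral approximation; see \cite{Avron}. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} states the following. If $\mathbf Y_1,\dots,\mathbf Y_N$ are independent positive semidefinite $m\times m$ matrices with mean $\Ib$ and norm at most $R$, then $\|N^{-1}\sum_l\mathbf Y_l-\Ib\|_2\le\eta$ except with probability at most $2m\exp(-\eta^2N/(3R))$. Apply this to $\mathbf Y_l=\Kb_\gamma^{-1/2}\wb_l\wb_l^*\Kb_\gamma^{-1/2}$, where $\wb_l$ is the $l$-th column of $\Ab$. Since $\|\wb_l\|_2^2=m$, Theorem \ref{thm:eig} allows $R=m/s$.

For the converse, let $a$ be the Walsh character of degree $n$. Then $a^\top\Ab\Ab^*a=\sum_lY_l$, where the $Y_l$ are independent copies of $Y=\prod_{\nu=1}^n|1-e^{i\xi_\nu}|^2$ and the $\xi_\nu$ are independent Cauchy variables of scale $t$. We have
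\[
a^\top\Kb_\gamma a=\E Y=\big(2(1-e^{-t})\big)^n\geq t^n,\qquad\E|1-e^{i\xi_1}|^{3/2}\le\int_\R\min(|\xi|,2)^{3/2}\frac{t\,d\xi}{\pi\xi^2}\le3t.
\]
Thus $\E Y^{3/4}\le(3t)^n$. Since $(\sum_lY_l)^{3/4}\le\sum_lY_l^{3/4}$, Markov's inequality gives
\[
\mathbb P\Big(\sum_lY_l\geq Nt^n/2\Big)\le\frac{N(3t)^n}{(Nt^n/2)^{3/4}}\le2\big(N(81t)^n\big)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Mesh-Independent Estimates}

In the method of \cite{LNS}, the training inputs are vectors $\ub_1,\dots,\ub_m\in\R^d$ of function values at $d$ collocation points, and the outputs are vectors $\vb_1,\dots,\vb_m$. Each component of the predictor is $\hat f_i(\ub)=\sum_lc_l\exp(\mathrm{i}\langle\omegab_l,\ub\rangle)$, where $\mathbf c\in\mathbb C^N$ has minimum norm subject to interpolation. With $\gamma=\gamma_0/d$, the exponent of the kernel is a discrete $L^1$ distance.

\begin{corollary}[{\bf Stability of the Learned Operator}]\label{cor:stab}
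Let $\gamma=\gamma_0/d$, and suppose that $d^{-1}\|\ub_j-\ub_l\|_1\geq\kappa$ for $j\neq l$, with $0<\gamma_0\kappa\le1$. Let $s=(\gamma_0\kappa/(11L))^L$, and let $N$ satisfy \eqref{eq:N}. With probability at least $1-\delta$, the predictors $\hat f$ and $\hat f'$ trained on any two sets of outputs satisfy
\[
\sup_{\ub\in\R^d}\|\hat f(\ub)-\hat f'(\ub)\|_2^2\le\frac1{(1-\eta)s}\sum_{j=1}^m\|\vb_j-\vb_j'\|_2^2.
\]
Neither the condition on $N$ nor the constant depends on the mesh.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:features} with $q=1$ and $t=\gamma_0\kappa$. Let $\yb\in\R^m$ be the difference of the two data vectors in one component. The difference of the coefficient vectors is $\mathbf c=\Ab^*(\Ab\Ab^*)^{-1}\yb$. The squared difference of the predictions is at most $N\|\mathbf c\|_2^2\le\|\yb\|_2^2/((1-\eta)s)$. Sum over the components.
\end{proof}

The comparison theorem also removes the exponential dependence on $d$ when the target is measured at a scale different from the one used for training.

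\begin{corollary}[{\bf Misspecified Scale}]\label{cor:mis}
Fix distinct points $\xb_1,\dots,\xb_m\in\R^d$ and $\beta>0$.
\begin{enumerate}
\item[(i)] For every $f\in\Fc_{\beta\gamma}$ there is $f_0\in\Fc_\gamma$ that agrees with $f$ at these points and satisfies
\[
\|f_0\|^2_{\Fc_\gamma}\le\max(2,\beta)^{\log_2m}\,\|f\|^2_{\Fc_{\beta\gamma}}.
\]
\item[(ii)] For $\xb\in\R^d$ and weights $w_j\in\mathbb C$, let $\mathrm{err}_\gamma$ be the supremum of $|f(\xb)-\sum_jw_jf(\xb_j)|$ over the unit ball of $\Fc_\gamma$. Then
\[
\mathrm{err}_{\beta\gamma}^2\le\max(2,\beta)^{\log_2(m+1)}\,\mathrm{err}_\gamma^2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The least squared $\Fc_\gamma$ norm of an interpolant of $\yb$ is $\yb^*\Kb_\gamma^{-1}\yb$, so (i) follows by inverting \eqref{eq:main}. For (ii), $\mathrm{err}_\gamma^2$ is the quadratic form of the kernel matrix of $\xb,\xb_1,\dots,\xb_m$ at the vector $(1,-w_1,\dots,-w_m)$. Apply \eqref{eq:main} to these $m+1$ points.
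\end{proof}

Part (ii) covers every predictor that is linear in the data, including the minimum-norm random feature interpolant for any realization of the features.

\section{Conclusion}

Under a change of scale by a factor of at least two, $m$ points in any dimension behave no worse for Cauchy features than a cube of dimension $\log_2m$. A polynomial comparison persists for all mixed Sobolev smoothness below $3/2$ and fails from $3/2$ on. This gives a reason to prefer heavy-tailed features when the input dimension is set by a mesh.

Some questions remain open. For fixed $\beta<2$ with $\beta\ne1$, we know $C_\rho(m,\beta)$ for Cauchy features only up to a factor depending on $\beta$. For Euclidean separation and fixed $t$, Theorem \ref{thm:eig} places the exponent $\log(1/s_2)/\log m$ between $(\frac14-o(1))\log_2\log m$ and $(\frac12+o(1))\log_2\log m$, and we have not determined the constant. Finally, our bounds are for the worst case. At the scales used in the experiments of \cite{LNS}, condition \eqref{eq:N} asks for far more features than were used there, so it does not explain the accuracy observed in those experiments.

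\end{document}
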